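\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{On Chiang's solvability condition and closed-form solution\\ for $AX+f(X)B=C$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard, conjugate, transpose and conjugate transpose Sylvester equations with square coefficients all have the form $AX+f(X)B=C$, where $f$ is a semilinear operator of period two that preserves or reverses products. Chiang gave the disjointness of two spectra as a sufficient condition for unique solvability. Under this condition he also gave closed forms of the solution, assuming in the reversing case that $A$ is nonsingular. We obtain the condition and a closed form together, by comparing coefficients in $\adj(P)P=\det(P)I$ for one matrix pencil $P$. No result on Sylvester or Stein equations, Kronecker product or generalized Schur form is needed. Chiang's closed forms follow in a few lines, with some indexing errors corrected.
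\end{abstract}

\section{Introduction}
Linear matrix equations of Sylvester type occur throughout control theory and the study of structured eigenvalue problems; see the survey \cite{Simoncini}. This note is about the equation
\begin{equation}\label{eq}
AX+f(X)B=C,
\end{equation}
with data $A,B,C$ and unknown $X$ in $\mathbb{F}^{m\times m}$, where $\mathbb{F}=\mathbb{R}$ or $\mathbb{C}$. As in \cite{Chiang}, the operator $f$ on $\mathbb{F}^{m\times m}$ satisfies
\begin{itemize}
\item[1.] $f(f(X))=X$, $f(X+Y)=f(X)+f(Y)$, and $f(aX)=s(a)f(X)$ for a function $s:\mathbb{F}\to\mathbb{F}$,
\end{itemize}
together with one of
\begin{itemize}
\item[2a.] $f(XY)=f(X)f(Y)$ (multiplication preserving),
\item[2b.] $f(XY)=f(Y)f(X)$ (multiplication reversing).
\end{itemize}
The operators $X\mapsto X$ and $X\mapsto\overline X$ are of the first kind, and $X\mapsto X^\top$ and $X\mapsto X^H$ are of the second.

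Each of these four examples has its own literature. Jameson \cite{Jameson} solved the standard equation in closed form, and Bevis, Hall and Hartwig \cite{BHH} studied the conjugate equation. Exact criteria for the other two appear in \cite{BK,KSW}. Those equations have also been treated by generalized Schur forms \cite{CCL}, by deflating subspaces \cite{LC} and, for the transpose, by reduction to equations without a transposed unknown \cite{DGKS,Satake}. Zhou, Lam and Duan \cite{ZLD} reduced $X=Af(X)B+C$, for the three examples other than the identity, to a Stein equation, and noted that the idea also applies to equations like \eqref{eq}. Their reduction was extended to periodic operators in \cite{ChiangStein}.

For general $f$, Chiang \cite{Chiang} has two main results. The first is a sufficient condition for unique solvability \cite[Theorem~2.2]{Chiang}. It is obtained by eliminating $f(X)$ and quoting the solvability theorem for generalized Sylvester equations \cite{Chu,HG}. The second is a closed form under this condition, for reversing $f$ and nonsingular $A$ \cite[Theorem~3.3]{Chiang}. It has a separate derivation, which uses Laurent expansions, a Cayley--Hamilton theorem for pencils, and a nonsingularity lemma proved with the generalized Schur form.

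Here one short argument gives both the condition and a formula. We keep the idea of eliminating $f(X)$ from \cite{ZLD,Chiang}, and the observation from \cite{Chiang,LC} that the condition forces $A$ or $B$ to be nonsingular. We arrange the elimination so that both kinds of $f$ lead to an equation $EX-FXN=D$. The adjugate of $E-\lambda F$ then recovers $X$ from $D$. This step is the classical adjugate proof of the Cayley--Hamilton theorem \cite[Chapter~IV]{Gantmacher} with $X$ inserted, and formulas of this type are well known \cite{Jameson,Hartwig,HG,Wimmer}. Our point is that it replaces all the other tools: the formula proves uniqueness, and a dimension count proves existence.

The closed forms printed in \cite{Chiang} contain indexing errors and are false if read literally. We prove the corrected formulas under the original hypotheses. All references to \cite{Chiang} are to the arXiv text.

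We write $I$ for the identity matrix and $\adj$ for the adjugate. The set of complex eigenvalues of $M$ is $\sigma(M)$, and the set of complex zeros of $\det(E-\lambda F)$ is $\sigma(E-\lambda F)$. We neither assume pencils to be regular nor count infinite eigenvalues; this can only weaken the hypothesis of \cite{Chiang}. Since $f$ is onto and $f(I)f(X)=f(X)$ for all $X$, we have $f(I)=I$. Hence $f$ preserves invertibility, and $f(aI)=s(a)I$ shows that $s$ is a field automorphism with $s\circ s=\mathrm{id}$.

Section~2 contains the proof of unique solvability and of the solution formula. Section~3 converts the formula to the closed forms of \cite{Chiang}. Section~4 explains the corrections and compares the proofs, and Section~5 concludes.

\section{Unique solvability of Eq.~\eqref{eq} under a spectral condition}
We start with the only auxiliary result.

\begin{Lemma}\label{lem}
For $E,F,N\in\mathbb{F}^{m\times m}$, write
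\[
p(\lambda)=\det(E-\lambda F)=\sum_{k=0}^{m}p_k\lambda^k,\qquad
\adj(E-\lambda F)=\sum_{k=0}^{m-1}G_k\lambda^k .
\]
If $\sigma(E-\lambda F)\cap\sigma(N)=\emptyset$, then $p(N)$ is nonsingular, and
\begin{equation}\label{red}
EX-FXN=D
\end{equation}
implies
\begin{equation}\label{sol}
X=\Bigl(\sum_{k=0}^{m-1}G_kDN^k\Bigr)p(N)^{-1}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $G_{-1}=G_m=0$. Comparing coefficients in $\adj(E-\lambda F)(E-\lambda F)=p(\lambda)I$ gives $p_kI=G_kE-G_{k-1}F$ for $0\le k\le m$. Multiply on the right by $XN^k$ and sum:
\[
Xp(N)=\sum_{k=0}^{m-1}G_k(EX-FXN)N^k .
\]
The eigenvalues of $p(N)$ are the numbers $p(\nu)$ with $\nu\in\sigma(N)$, and none of them is zero.
\end{proof}

Now let $X$ satisfy Eq.~\eqref{eq}. If $f$ is multiplication preserving, then $f(C)=f(A)f(X)+Xf(B)$, so $f(X)$ cancels from $f(A)C-f(C)B$. What remains is \eqref{red} with
\begin{equation}\label{dataa}
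E=f(A)A,\qquad F=I,\qquad N=f(B)B,\qquad D=f(A)C-f(C)B.
\end{equation}
If $f$ is multiplication reversing, then
\begin{equation}\label{feq}
f(B)X+f(X)f(A)=f(C),
\end{equation}
so $f(X)$ cancels from $C-f(C)N$ whenever $f(A)N=B$. For nonsingular $A$, this gives \eqref{red} with
\begin{equation}\label{datab}
E=A,\qquad F=f(B),\qquad N=f(A)^{-1}B,\qquad D=C-f(C)N.
\end{equation}
We can now prove \cite[Theorem~2.2]{Chiang}, with the solution included.

\begin{Theorem}\label{main}
Eq.~\eqref{eq} has exactly one solution for every $C$ if either
\begin{itemize}
\item[(a)] $f$ is multiplication preserving and $\sigma(Af(A))\cap\sigma(Bf(B))=\emptyset$, or
\item[(b)] $f$ is multiplication reversing and $\sigma(A-\lambda f(B))\cap\sigma(B-\lambda f(A))=\emptyset$.
\end{itemize}
The solution is \eqref{sol}, with the data \eqref{dataa} in case (a) and \eqref{datab} in case (b). If $A$ is singular in case (b), one first replaces $(A,B,C)$ by $(f(B),f(A),f(C))$.
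\end{Theorem}

\begin{proof}
In case (b) we may assume that $A$ is nonsingular. Otherwise the hypothesis at $\lambda=0$ shows that $B$, and hence $f(B)$, is nonsingular, and we pass to the equivalent equation \eqref{feq}. Its pencils $f(B)-\lambda A$ and $f(A)-\lambda B$ again satisfy (b): a common eigenvalue would be nonzero, and its reciprocal would be common to the original pencils.

\emph{Uniqueness and the formula.} The hypothesis says precisely that $\sigma(E-\lambda F)\cap\sigma(N)=\emptyset$. In case (a) this is because $MM'$ and $M'M$ have the same eigenvalues, and in case (b) because $B-\lambda f(A)=f(A)(N-\lambda I)$. By Lemma~\ref{lem}, any solution equals \eqref{sol}. Thus the map $L(X)=AX+f(X)B$ is injective.

\emph{Existence.} The map $L$ is linear over the subfield $K=\{a\in\mathbb{F}:s(a)=a\}$. Either $K=\mathbb{F}$, or $s(t)\ne t$ for some $t$. In the latter case $\mathbb{F}=K+Kt$, since for every $a\in\mathbb{F}$ both $v=(a-s(a))/(t-s(t))$ and $a-vt$ lie in $K$. So $L$ is an injective endomorphism of a finite-dimensional $K$-space, and is therefore onto.
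\end{proof}

\section{Closed forms of the solution of Eq.~\eqref{eq}}
Formula \eqref{sol} is already a finite closed form. We now show that the closed forms of \cite{Chiang} are other ways of writing it. For preserving $f$, it gives Jameson's formulas \cite{Jameson}, and so the corrected \cite[Theorem~3.1]{Chiang}.

\begin{Theorem}\label{pres}
Assume condition (a), and take $E,N,D$ from \eqref{dataa}. Let $\alpha(\lambda)=\sum_i\alpha_i\lambda^i$ and $\beta(\lambda)=\sum_i\beta_i\lambda^i$ be the characteristic polynomials of $E$ and $N$. Then $\alpha(N)$ and $\beta(E)$ are nonsingular, and the solution of Eq.~\eqref{eq} is
\[
X=-\Bigl(\sum_{i=1}^{m}\sum_{k=0}^{i-1}\alpha_iE^kDN^{i-1-k}\Bigr)\alpha(N)^{-1}
=\beta(E)^{-1}\sum_{i=1}^{m}\sum_{k=0}^{i-1}\beta_iE^kDN^{i-1-k}.
\]
\end{Theorem}

\begin{proof}
Here $F=I$, so $p=(-1)^m\alpha$. The recursion $G_{k-1}=G_kE-p_kI$, with $G_m=0$, gives $G_k=-\sum_{i>k}p_iE^{i-1-k}$. Inserting this in \eqref{sol} yields the first expression. For the second, apply the same argument to $N^\top X^\top-X^\top E^\top=-D^\top$ and transpose.
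\end{proof}

For reversing $f$, Chiang's formula is stated in terms of Laurent coefficients. Let $A$ be nonsingular, so that
\[
P(\lambda)=A-\lambda f(B)\quad\text{and}\quad Q(\lambda)=B-\lambda f(A)
\]
are invertible as rational matrices. Let $U_k$, $V_k$ and $T_k$ be the coefficients of $\lambda^{-k-1}$ in the expansions at infinity of $P^{-1}$, $Q^{-1}$ and $T(\lambda)=P^{-1}(C-\lambda f(C))Q^{-1}$, respectively. Thus $T_k$ is given by the finite sums
\begin{equation}\label{Tk}
T_k=\sum_{i+j=k-1}U_iCV_j-\sum_{i+j=k}U_if(C)V_j .
\end{equation}
The following is the corrected \cite[Theorem~3.3]{Chiang}.

\begin{Theorem}\label{rev}
Assume condition (b), let $A$ be nonsingular, and write $\det(A-\lambda f(B))=\sum_{j=0}^m p_j\lambda^j$. Then $\sum_{j=0}^m p_jV_j$ is nonsingular, and the solution of Eq.~\eqref{eq} is
\begin{equation}\label{laurent}
X=\Bigl(\sum_{j=0}^{m}p_jT_j\Bigr)\Bigl(\sum_{j=0}^{m}p_jV_j\Bigr)^{-1}.
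\end{equation}
\end{Theorem}

\begin{proof}
Use the data \eqref{datab}. Since $Q=f(A)(N-\lambda I)$, the geometric series gives $V_k=-N^kf(A)^{-1}$ for $k\ge0$. Hence $\sum_jp_jV_j=-p(N)f(A)^{-1}$, which is nonsingular. Taking the coefficient of $\lambda^{-1}$ in $p(\lambda)T(\lambda)=\adj(P)(C-\lambda f(C))Q^{-1}$, we get
\[
\sum_{j=0}^{m}p_jT_j=\sum_{k=0}^{m-1}G_k\bigl(CV_k-f(C)V_{k+1}\bigr)
=-\Bigl(\sum_{k=0}^{m-1}G_kDN^k\Bigr)f(A)^{-1}.
\]
So the right-hand sides of \eqref{laurent} and \eqref{sol} coincide.
\end{proof}

\section{Remarks on the earlier statements and proofs}
We first record how Section~3 differs from the printed formulas. In \cite[Theorem~3.1]{Chiang} the inner sums begin at $k=1$ instead of $k=0$, which would give $X=0$ whenever $m=1$. The formula of \cite[Theorem~3.3]{Chiang} reads
\begin{equation}\label{printed}
X=\Bigl(\sum_{j=0}^{m}q_j\widetilde T_j\Bigr)\Bigl(\sum_{j=0}^{m}q_jU_j\Bigr)^{-1},
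\end{equation}
where $\det Q=\sum_jq_j\lambda^j$ and $\widetilde T_k$ is \eqref{Tk} with its two summation ranges exchanged. The derivation there starts from the correct identity $XQ^{-1}+P^{-1}f(X)=T(\lambda)$. When the expansions are inserted, $U_k$ and $V_k$ are exchanged on the left and the two ranges are exchanged on the right. Without these slips, the same derivation leads to \eqref{laurent}. A scalar example shows that the correction is needed.

\begin{Example}
Let $m=1$, let $f$ be the identity, and take $A=2$ and $B=1$. Condition (b) holds and $X=C/3$. We have $U_0=-1$, $U_1=-2$, $V_0=-1/2$ and $V_1=-1/4$. Also $T_0=-\widetilde T_0=-C/2$ and $T_1=-\widetilde T_1=-3C/4$. With $p=2-\lambda$ and $q=1-2\lambda$, formula \eqref{laurent} gives $C/3$, whereas \eqref{printed} gives $-C/3$. For $A=1$ and $B=0$, condition (b) holds again, but $U_0=U_1=0$ and \eqref{printed} is undefined.
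\end{Example}

\begin{Remark}
Compared with \cite{Chiang}, Lemma~\ref{lem} and the choice of $N$ in \eqref{datab} remove five ingredients:
\begin{itemize}
\item[1.] the solvability theorem for generalized Sylvester equations \cite[Theorem~2.1]{Chiang};
\item[2.] the resolvent identity used for the elimination \cite[Proposition~2.1]{Chiang};
\item[3.] the appeal to Jameson's theorem;
\item[4.] the Cayley--Hamilton theorem for pencils \cite[Lemma~3.1]{Chiang};
\item[5.] the nonsingularity lemma based on the generalized Schur form \cite[Lemma~3.2]{Chiang}.
\end{itemize}
Laurent series appear here only because Theorem~\ref{rev} is stated with them. The elimination in \cite{Chiang} shows that there is at most one solution and leaves existence implicit. Our proof includes that step.
\end{Remark}

\begin{Remark}
The shortest other route that we know is to invert a coefficient of Eq.~\eqref{eq} and follow \cite{ZLD,ChiangStein}. One iterates the equation to reach a Stein equation, decides its solvability from the eigenvalues of a Kronecker product, and transfers the solution back. A closed form then requires a further result, the formula for the Stein equation quoted in \cite[Lemma~5]{ZLD}; see also \cite{JW}. Theorem~2 of \cite{ZLD}, obtained in this way for $X=AX^\top B+C$, is the closest relative of \eqref{sol} with the data \eqref{datab}. In Section~2 the criterion and the formula come from the same coefficient comparison, and the preserving case needs no inversion of $A$ or $B$.
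\end{Remark}

\section{Concluding remark}
Under Chiang's spectral condition, cancelling $f(X)$ and applying the adjugate of one pencil produces an explicit left inverse of $X\mapsto AX+f(X)B$. Unique solvability and the closed forms all follow from this. The argument holds unchanged over any field, with eigenvalues taken in an algebraic closure and the expansions at infinity read as formal series.

\end{document}
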